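# WOLFE'S 'AWAY STEP' AND THE POINTWISE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

We determine the convex objectives for which the modified Frank–Wolfe algorithm of Guélat and Marcotte converges geometrically, uniformly with respect to the linear term and to the position and size of the polytope. They are those whose Hessian has a bounded condition number at each point, in a sense that involves first derivatives only. No Lipschitz gradient, strong convexity or strict complementarity is required. On a polytope of given shape, the number of iterations needed to halve the error lies between a multiple and a power of this pointwise condition number.

*Key words:* Convex programming, Frank–Wolfe algorithm, away steps, monotone mappings.

## 1. Introduction

Let $S$ be a polytope, and let $f$ be convex and continuously differentiable on an open convex set containing $S$. We study the problem

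$$\operatorname{Min}_{x\in S} f(x). \tag{P}$$

Only the restriction of $f$ to the affine hull of $S$ matters, so we take $S$ to be $n$-dimensional in $\mathbb R^n$, with $n\ge2$.

The method of Frank and Wolfe [6] always moves toward a vertex of $S$, and Wolfe [20] proposed to allow moves away from a vertex as well. Guélat and Marcotte [9] turned this proposal into the algorithm MFW of Section 3. Their Theorem 5 states that MFW reaches the optimal face in finitely many iterations and converges geometrically. It has three hypotheses: $\nabla f$ is Lipschitz with constant $\lambda_2$, $f$ is strongly convex with constant $\lambda_1$, and strict complementarity holds.

Lacoste-Julien and Jaggi [14] obtained a global geometric rate for away steps without strict complementarity. Their geometric constant was clarified in [16], and strong convexity was relaxed in [3]. Global rates for the away step used in MFW are given by Bashiri and Zhang [2] and, in affine-invariant form, by Wirth, Peña and Pokutta [19]. Garber [7, 8] obtained rates governed by the dimension of the optimal face. Finite identification with a Lipschitz gradient is studied in [4]. Hölder conditions and relative smoothness are treated, for related algorithms, in [10, 17].

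All these rates compare a smoothness bound, valid over a whole region, with a growth bound at the solution. They are geometric only when the two bounds have the same order, and they then depend on a quotient such as $\lambda_2/\lambda_1$. For a twice differentiable function, we replace

$$\frac{\lambda_2}{\lambda_1}=\frac{\sup_x\lambda_{\max}(\nabla^2f(x))}{\inf_x\lambda_{\min}(\nabla^2f(x))}
\qquad\text{by}\qquad
K(f)=\sup_x\frac{\lambda_{\max}(\nabla^2f(x))}{\lambda_{\min}(\nabla^2f(x))}.$$

The second number can be defined from gradients alone. It can be finite when the gradient is nowhere locally Lipschitz on $S$, or when quadratic growth fails.

For $f$ defined on $\mathbb R^n$, let $N(f,S)$ be the least positive integer $N$ such that $N$ iterations of MFW always halve the error. Here "always" covers every linear term added to $f$, every copy $a+tS$ of $S$ with $t>0$, every starting point and every resolution of ties. Our main result (Theorem 4) is

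$$c_S\,K(f)\le N(f,S)\le \bigl(C\Lambda K(f)\bigr)^{2n+5}, \tag{1}$$

infinite values included. The constant $C$ is absolute, while $c_S>0$ and $\Lambda$ depend only on the shape of $S$. So $K(f)<\infty$ is necessary and sufficient for uniform geometric convergence. We also prove that finite identification needs only convexity and differentiability, and that an asymptotic geometric rate needs the new hypothesis only near the solution, within the identified face.

The functions with $K(f)<\infty$ are known in quasiconformal analysis through the work of Kovalev and Maldonado [11, 12]. We know of no earlier use of them for Frank–Wolfe methods. A converse theorem of a different kind, for gradient descent with a Lipschitz gradient, is given in [1].

## 2. Basic estimates

We write $g=\nabla f$, $f^*$ for the optimal value, $X^*$ for the solution set, and $B(x,r)$ for the closed Euclidean ball. The polytope $S$ has vertex set $R$ and diameter $D$, and $F(x)$ is its smallest face containing $x$. Let $\Phi$ be the least distance between two disjoint nonempty faces, called the outer facial distance in [19]. Put $\Lambda=D/\Phi\ge1$. Passing from $S$ to a face does not increase $\Lambda$.

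If $x^*,\bar x\in X^*$, convexity and optimality give $(\bar x-x^*)^Tg(x^*)=0$. Then $\bar x$ is an unconstrained minimizer of $f(x)-x^Tg(x^*)$. Hence $g$ takes a single value $g^*$ on $X^*$.

**Assumption A** (on a convex set $U$, with constant $K\ge1$). With $\delta=2\sqrt K/(1+K)$,

$$(y-x)^T(g(y)-g(x))\ge\delta\,\|y-x\|\,\|g(y)-g(x)\|\qquad\text{for all }x,y\in U. \tag{2}$$

Note that $K^{-1/2}\le\delta\le\min\{1,2K^{-1/2}\}$. Inequality (2) is called $\delta$-monotonicity and goes back to Sobolevskii (see [13]). We define $K(f)$ as the least $K$ for which it holds on $\mathbb R^n$, and as $\infty$ if there is none.

**Lemma 1.** *Let $U$ be open and convex.*

(a) *Assumption A, with a given $K$, is preserved by nonnegative combinations, addition of affine functions, restriction to affine subspaces, pointwise limits of gradients, and mollification (on smaller sets).*

(b) *A convex function of class $C^2$ satisfies it if and only if $\lambda_{\max}(\nabla^2f)\le K\lambda_{\min}(\nabla^2f)$ throughout $U$.*

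**Proof.** (a) Sums and mollifications are handled by the triangle inequality. Restriction projects the gradient, which preserves the left side of (2) and does not increase the right side. The rest is clear.

(b) The positive semidefinite matrices with $\lambda_{\max}\le K\lambda_{\min}$ form a closed convex cone. If the Hessians lie in this cone, then $g(y)-g(x)=Hv$ with $v=y-x$ and $H$ in the cone. Let $\lambda=\lambda_{\min}(H)$. If $\lambda=0$, then $H=0$. Otherwise $(H-\lambda I)(K\lambda I-H)\succeq0$ gives

$$(1+K)\lambda\, v^THv\ge\|Hv\|^2+K\lambda^2\|v\|^2\ge2\sqrt K\lambda\|v\|\|Hv\|,$$

which is (2).

Conversely, (2) and (a) give $v^THv\ge\delta\|v\|\|Hv\|$ for $H=\nabla^2f(x)+\varepsilon I$, $\varepsilon>0$. Suppose $H$ has extreme eigenvalues $\lambda<\lambda'$, with unit eigenvectors $e,e'$. The choice $v=\sqrt{\lambda'}e+\sqrt\lambda e'$ yields $2\sqrt{\lambda\lambda'}/(\lambda+\lambda')\ge\delta$, that is, $\lambda'\le K\lambda$. Let $\varepsilon\to0$. □

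**Example.** By Lemma 1, the function

$$f(x)=\sum_iw_i\bigl(\varepsilon_i+\|x-a_i\|^2\bigr)^{p_i/2},\qquad w_i,\varepsilon_i\ge0,\quad 1/K\le p_i-1\le K,$$

has $K(f)\le K$. For a single term with $p_1\ne2$ and $a_1\in S$, the quotient $\lambda_2/\lambda_1$ on $S$ tends to infinity as $\varepsilon_1\to0$.

Next take $\varepsilon_i=0$, $p_i=3/2$, $w_i=2^{-i}$ and $\{a_i\}$ dense in $S$. Then $K(f)\le2$, but $g$ has no Hölder exponent above $1/2$ on any open subset of $S$. At almost every $x^*\in S$ the sum $\sum_i w_i\|x^*-a_i\|^{-1/2}$ is finite, so that $f(x)-f(x^*)-(x-x^*)^Tg(x^*)=O(\|x-x^*\|^2)$. If we subtract $x^Tg(x^*)$ to make such a point optimal, the orders of smoothness and growth differ in every neighbourhood of it. Rates based on comparing these orders are then sublinear.

The next lemma takes the place of the Lipschitz condition. It is an explicit form of part of Kovalev's theorem [11] that $\delta$-monotone maps are quasisymmetric. The second half of the proof is the length–area argument of Morrey [15]. Put

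$$J=\lceil4\pi/\delta\rceil,\qquad \tau(K,\Lambda)=2^{-J}\bigl((\delta/2)^{J+6}/\Lambda\bigr)^K. \tag{3}$$

Since $J\le14\sqrt K$, we have $\log_2(1/\tau(K,\Lambda))\le55K^2\Lambda$.

**Lemma 2.** *Let Assumption A hold on an open convex set containing $B(x,\|y-x\|)$, in a space of dimension at least two. If $\|z-x\|\le\tau(K,\Lambda)\|y-x\|$, then*

$$\|g(z)-g(x)\|\le\frac{\delta}{4\Lambda}\|g(y)-g(x)\|.$$

**Proof.** We may suppose that $x=0$, $g(0)=0$ and $r=\|y\|>0$. Let $\omega(\rho)=\max_{\|z\|\le\rho}\|g(z)\|$. We prove

$$\omega(2^{-J}r)\le\delta^{-1}(2/\delta)^J\|g(y)\|, \tag{4}$$

$$\omega(t\rho)\le7\sqrt K\,\delta^{-1}t^{1/K}\omega(\rho)\qquad(0<t\le1,\ 0<\rho\le r). \tag{5}$$

Together with $\sqrt K\le2/\delta$, these give $\omega(\tau(K,\Lambda)r)\le\frac{14}{64}\delta^3\Lambda^{-1}\|g(y)\|$, which suffices.

For (4), let $0<\|z\|\le2^{-J}r$, and let $J\beta\in[0,\pi]$ be the angle between $y$ and $z$. Then $\beta\le\delta/4$. Work in a plane through $0,y,z$. Starting from $y_0=y$, obtain $y_{i+1}$ by rotating $y_i$ through $\beta$ toward $z$ and dividing by $2\cos\beta$. Then $\|y_i\|/2\le\|y_{i+1}\|\le\|y_i\|$.

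The triangle $0,y_{i+1},y_i$ is isosceles, so the unit vector $e$ along $y_i-y_{i+1}$ makes the angle $2\beta\le\delta/2$ with $y_{i+1}$. By (2) and the monotonicity of $g$,

$$\tfrac\delta2\|g(y_{i+1})\|\le e^Tg(y_{i+1})\le e^Tg(y_i)\le\|g(y_i)\|.$$

Finally $z\in[0,y_J]$, so $\delta\|g(z)\|\le z^Tg(z)/\|z\|\le\|g(y_J)\|$. This proves (4).

For (5), let $u$ be the restriction of $f$ to a plane through $0$, and let $\omega_0(\rho)=\max_{\|z\|\le\rho}\|\nabla u(z)-\nabla u(0)\|$. On this plane $\delta\|g\|\le\|\nabla u\|\le\|g\|$, by (2). It is therefore enough to show that $\omega_0(t\rho)\le7\sqrt K\,t^{1/K}\omega_0(\rho)$. This is trivial for $t>1/\mathrm e$, so let $t\le1/\mathrm e$.

By Lemma 1 and approximation, we may suppose that $u$ is smooth, with a positive definite Hessian $H$ satisfying $\|H\|^2\le K\det H$. Then $\nabla u$ maps the disc of radius $s$ diffeomorphically onto a Jordan domain, of area $a(s)$ and perimeter $l(s)$. The isoperimetric and Cauchy–Schwarz inequalities give

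$$4\pi a(s)\le l(s)^2\le2\pi s\int_{\|z\|=s}\|H\|^2\le2\pi Ks\,a'(s).$$

Hence $a(s)s^{-2/K}$ is nondecreasing. Also $2\omega_0(t\rho)\le l(s)$ for $s\ge t\rho$. Integrating $l(s)^2/s$ over $[t\rho,\mathrm et\rho]$, we obtain

$$4\omega_0(t\rho)^2\le2\pi K\,a(\mathrm et\rho)\le2\pi K(\mathrm et)^{2/K}a(\rho)\le2\pi^2\mathrm e^2K\,t^{2/K}\omega_0(\rho)^2.$$

Since $\pi\mathrm e/\sqrt2<7$, (5) follows. □

The following inequality is contained in substance in [19].

**Lemma 3.** *For $x,y\in S$ and $q\in\mathbb R^n$,*

$$(x-y)^Tq\le\frac{\|x-y\|}{\Phi}\Bigl(\max_{z\in F(x)}z^Tq-\min_{z\in S}z^Tq\Bigr).$$

**Proof.** Let $y\ne x$, and take the largest $t\ge1$ such that $t(y-x)=v-w$ for some $v\in S$ and $w\in F(x)$. Suppose $z\in F(v)\cap F(w)$. For small $\varepsilon>0$ we then have $v+\varepsilon(v-z)\in S$ and $w+\varepsilon(w-z)\in F(x)$, contrary to the maximality of $t$. Thus $t\|x-y\|\ge\Phi$, and $(x-y)^Tq=(w-v)^Tq/t$ gives the result. □

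## 3. The modified Frank–Wolfe algorithm

We use the algorithm of [9] unchanged. If an iterate is optimal, the sequence is taken to be constant from then on.

**Algorithm MFW.** Choose $x^1\in S$. For $k=1,2,\dots$:

1. *Toward direction.* Find a vertex $y_T$ minimizing $y^Tg(x^k)$ over $S$. Put $d_T=y_T-x^k$.
2. *Away direction.* Find a vertex $y_A$ maximizing $y^Tg(x^k)$ over $F(x^k)$. Put $d_A=x^k-y_A$.
3. *Selection.* Let $d\in\{d_T,d_A\}$ minimize $d^Tg(x^k)$. Put $\alpha=1$ for a toward step, and $\alpha=\max\{t: x^k+td\in S\}$ for an away step.
4. *Line search.* Let $x^{k+1}$ minimize $f$ on $[x^k,x^k+\alpha d]$.

An away step with stepsize $\alpha$ lowers the dimension of $F(x^k)$, as observed in [9]. At most $n$ such steps can be consecutive.

Let $h_k=f(x^k)-f^*$. At a nonoptimal iterate put $G_k=-d^Tg(x^k)$ and $\sigma_k=G_k/(2D)$. Convexity gives $G_k\ge h_k$, and Lemma 3 gives

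$$f(x^k)-f(y)\le(x^k-y)^Tg(x^k)\le4\Lambda\sigma_k\|x^k-y\|\qquad(y\in S). \tag{6}$$

Let $t_k$ be the largest $t\in[0,\alpha]$ such that $\|g-g(x^k)\|\le\sigma_k$ on $[x^k,x^k+td]$. Put $b^k=x^k+t_kd$ and $s_k=\|b^k-x^k\|$. On $[x^k,b^k]$ we have $d^Tg\le-G_k/2$, so

$$f(x^{k+1})\le f(b^k)\le f(x^k)-t_kG_k/2\le f(x^k)-\sigma_ks_k. \tag{7}$$

There are three kinds of steps.

- A *regular* step has $t_k<\alpha$. Then $\|g(b^k)-g(x^k)\|=\sigma_k$.
- A *full* step is a toward step with $t_k=\alpha$. Then $h_{k+1}\le h_k/2$, by (7).
- A *drop* step is an away step with $t_k=\alpha$. Then $f$ decreases strictly along the whole segment, so the stepsize is $\alpha$.

Let $F^*$ be the face of $S$ on which $y^Tg^*$ is least. It contains $X^*$. The strict complementarity assumption of [9] says that $F^*=F(x^*)$. The identification argument below is adapted from [9].

**Theorem 1.** *For every convex, continuously differentiable $f$ we have $h_k\to0$. From some index on, the iterates lie in $F^*$ and form a run of MFW on $F^*$.*

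**Proof.** Suppose that $h_k\ge h>0$ for all $k$. Then $\sigma_k\ge h/(2D)$. Since $g$ is uniformly continuous on $S$, the numbers $s_k$ are bounded away from zero on regular steps. By (7), only finitely many steps are regular or full. But drop steps cannot continue indefinitely. Hence $h_k\to0$.

We may now suppose that $F^*\ne S$. Fix $x^*\in X^*$, and let $\xi>0$ be the least value of $(v-x^*)^Tg^*$ over $v\in R\setminus F^*$. By compactness, there is $\varepsilon\in(0,\xi/5]$ such that $D\|g-g^*\|\le\xi/5$ on $W=\{x\in S:f(x)\le f^*+\varepsilon\}$. On $W$ we also have $0\le(x-x^*)^Tg^*\le\xi/5$. So for $x,z\in W$,

$$(v-x)^Tg(z)\ge\tfrac35\xi\quad(v\in R\setminus F^*),\qquad |(v-x)^Tg(z)|\le\tfrac25\xi\quad(v\in R\cap F^*).$$

For large $k$ we have $x^k\in W$, and therefore $y_T\in F^*$. If $x^k\in F^*$, the step is a step of MFW on $F^*$.

If $x^k\notin F^*$, then $F(x^k)$ has a vertex outside $F^*$. Hence $y_A\notin F^*$, and the away direction is selected. Since $x^{k+1}\in W$, we have $d^Tg(x^{k+1})\le-\frac35\xi<0$, so the stepsize is $\alpha$. After at most $n$ such steps the iterate lies in $F^*$. □

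If $\dim F^*\le1$, it follows that MFW finds a solution in finitely many steps.

## 4. Convergence rate of MFW

We first isolate what a single step needs.

**Assumption B** (at $x\in S\setminus X^*$, with constant $\tau\in(0,1]$). For some $\bar x\in X^*$,

$$\|g(z)-g(x)\|\le\frac{(x-\bar x)^Tg(x)}{4\Lambda\|x-\bar x\|}\qquad\text{whenever }z\in S,\ \|z-x\|\le\tau\|x-\bar x\|.$$

**Theorem 2.** (a) *If Assumption B holds with the same $\tau$ at all nonoptimal points of $S$, then*

$$h_{k+n+1}\le\Bigl(1-\frac{\tau}{4\Lambda}\Bigr)h_k\qquad\text{for all }k. \tag{8}$$

*This is the case, with $\tau=\tau(K,\Lambda)$, if Assumption A holds on $\mathbb R^n$.*

(b) *Let $\dim F^*\ge2$. Suppose only that the restriction of $f$ to the affine hull of $F^*$ satisfies Assumption A on a convex neighbourhood of $X^*$. Then (8) holds for all large $k$, with $n$, $\Lambda$ and $\tau=\tau(K,\Lambda)$ computed for $F^*$. If the solution is unique, the iterates also converge to it geometrically.*

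**Proof.** (a) Let step $k$ be regular. Let $\bar x$ be given by Assumption B at $x^k$, and put $r_k=\|x^k-\bar x\|$. By (6), $\|g-g(x^k)\|\le\sigma_k$ on $S\cap B(x^k,\tau r_k)$. The maximality of $t_k$ therefore gives

$$s_k\ge\tau r_k. \tag{9}$$

By (7) and (6), $h_k-h_{k+1}\ge\tau\sigma_kr_k\ge\tau h_k/(4\Lambda)$. A full step does at least as well, and among $n+1$ consecutive steps one is not a drop step. This proves (8).

Under Assumption A, for every $\bar x\in X^*$,

$$(x-\bar x)^Tg(x)\ge(x-\bar x)^T(g(x)-g^*)\ge\delta\|x-\bar x\|\,\|g(x)-g^*\|. \tag{10}$$

Lemma 2 with $y=\bar x$ now gives Assumption B, for any choice of $\bar x$.

(b) By Theorem 1 we may replace $S$ by $F^*$ and work in its affine hull, where $g^*=0$. Let $\bar x$ be the solution nearest to $x^k$. For large $k$, the ball $B(x^k,\|x^k-\bar x\|)$ lies in the interior of the given neighbourhood, and the proof of (a) applies.

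Now let $X^*=\{x^*\}$, and put $\omega(\rho)=\max_{B(x^*,\rho)}\|g\|$. This is positive for $\rho>0$, by uniqueness. For small $\rho$, apply Lemma 2 at the points of the sphere $\|x-x^*\|=\rho$, with $y=x^*$. It gives $\omega((1+\tau)\rho)\le2\omega(\rho)$. Hence $\omega(\rho)\ge c_1\rho^p$ for small $\rho$ and some $c_1,p>0$.

Lemma 2 applied at $x^*$ gives $\|g(y)\|\ge\omega(\tau\|y-x^*\|)$ for $y$ near $x^*$. Integrating (2) along $[x^*,y]$, we find $f(y)-f^*\ge c_2\|y-x^*\|^{p+1}$ with $c_2>0$. The last assertion follows. □

**Remark.** Suppose that $\|g(z)-g(x)\|\le L\|z-x\|^\nu$ and $f-f^*\ge\lambda\operatorname{dist}(\cdot,X^*)^{1+\nu}$ on $S$. Then Assumption B holds with $\tau=\min\{1,(\lambda/(4\Lambda L))^{1/\nu}\}$. So Theorems 1 and 2 contain Theorem 5 of [9]. For $\nu=1$ they recover the known order $\lambda/(L\Lambda^2)$ of the decrease per productive step. We do not improve the finer geometric constants of [8, 19] in that case.

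Under Assumption A, the fraction $\tau/(4\Lambda)$ in (8) equals $\Lambda^{-K-1}$ times a function of $K$ alone, but it is exponentially small in $K$. The next theorem shows that poor steps are too few to have this effect. The idea is to sort the steps by the values of the gradient, and to show that each class is small.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If Assumption A holds on $\mathbb R^n$, then $h_{k+N}\le h_k/2$ for all $k$, where $N=\lfloor(C\Lambda K)^{2n+5}\rfloor$.*

**Proof.** It suffices to treat $k=1$, with $h_1>0$. Fix $x^*\in X^*$, and put $r_k=\|x^k-x^*\|$ and $\tau=\tau(K,\Lambda)$. Let $I$ be the set of regular steps $k$ with $h_k>h_1/2$. For $k\in I$, relations (6), (7), (9) and (10) give

$$\sigma_kr_k\ge\frac{h_1}{8\Lambda},\qquad \tau r_k\le s_k\le\frac{h_1}{\sigma_k},\qquad \|g(x^k)-g^*\|\le\frac{4\Lambda\sigma_k}{\delta}. \tag{11}$$

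1\. *Few scales occur.* We claim that $\sigma_i<16\Lambda\tau^{-2}\sigma_j$ for all $i,j\in I$. Otherwise, by (11), the distances from $x^*$ to $x^i$ and to $b^i$ are at most

$$r_i+s_i\le\frac{2h_1}{\tau\sigma_i}\le\frac{\tau h_1}{8\Lambda\sigma_j}\le\tau r_j .$$

Lemma 2 at $x^*$, with $y=x^j$, then puts both $g(x^i)$ and $g(b^i)$ within $\sigma_j$ of $g^*$. This gives $\sigma_i\le2\sigma_j$, a contradiction.

By (11) we also have $\tau h_1/(8\Lambda)\le\sigma_ks_k\le h_1$. Put $\ell=2+\log_2(16\Lambda\tau^{-2})$, so that $\ell=O(K^2\Lambda)$. Then $I$ splits into at most $\ell^2$ groups, each having numbers $\sigma,s$ such that

$$\sigma<\sigma_k\le2\sigma,\qquad s<s_k\le2s$$

for all of its members.

2\. *Sorting by gradients.* Within a group, all the vectors $g(x^k)$ and $g(b^k)$ lie in $B(g^*,10\Lambda\sigma/\delta)$. Put $\eta=\delta\sigma/4$. By the usual volume argument, this ball can be partitioned into at most

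$$(1+160\Lambda/\delta^2)^n\le(161\Lambda K)^n$$

cells of diameter at most $\eta$. Divide the group into classes according to the ordered pair of cells containing $g(x^k)$ and $g(b^k)$.

3\. *Each class is small.* Let $I'$ be a class, with first member $i$ and last member $j$. Put

$$u=g(b^i)-g(x^i),\qquad v=b^j-x^i,\qquad v'=b^i-x^j.$$

Both $g(b^j)-g(x^i)$ and $g(b^i)-g(x^j)$ are within $\eta$ of $u$, and $\eta\le\delta\|u\|/4$. So (2) gives

$$u^Tv\ge\bigl(\delta(\|u\|-\eta)-\eta\bigr)\|v\|\ge\tfrac\delta2\|u\|\|v\|,\qquad u^Tv'\ge\tfrac\delta2\|u\|\|v'\|.$$

The sum $v+v'=(b^i-x^i)+(b^j-x^j)$ has norm at most $4s$. Adding the two inequalities therefore yields $\|v\|\le8s/\delta$. By (7), the monotonicity of $f(x^k)$, and (6),

$$|I'|\,\sigma s\le\sum_{k\in I'}\bigl(f(x^k)-f(b^k)\bigr)\le f(x^i)-f(b^j)\le4\Lambda\sigma_i\|v\|\le\frac{64\Lambda\sigma s}{\delta}.$$

Thus $|I'|\le64\Lambda\sqrt K$, and

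$$|I|\le64\Lambda\sqrt K\,\ell^2(161\Lambda K)^{2n}.$$

If $h_{N+1}>h_1/2$, none of the first $N$ steps is full, so $N\le(n+1)|I|+n$. This is impossible when $C$ is a sufficiently large absolute constant. □

For almost all linear terms, the asymptotic rate has its classical form, with $K$ in place of $\lambda_2/\lambda_1$. We use two published facts, valid for $m\ge2$. A nonconstant $\delta$-monotone map of $\mathbb R^m$ is a quasiconformal homeomorphism of $\mathbb R^m$ ([11]; see also [13, Section 1]). The inverse of such a homeomorphism is differentiable, with nonzero Jacobian, almost everywhere [18].

**Corollary.** *Let Assumption A hold on $\mathbb R^n$. For almost every $q$, every run of MFW with objective $f(x)+q^Tx$ satisfies*

$$h_{k+n+1}\le\Bigl(1-\frac1{20K\Lambda^2}\Bigr)h_k\qquad\text{for all large }k.$$

**Proof.** Apply the two facts on the affine hull of each face of dimension at least two. For almost every $q$, on each of these hulls, the gradient of the restricted objective has at most one zero, and is differentiable there with an invertible derivative $H$. (If that gradient is constant, it has no zero for almost every $q$.)

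By Theorem 1 we may work on $F^*$, and suppose that $\dim F^*\ge2$. The solution $x^*$ is then such a zero. The matrix $H$ is a Hessian, and $\lambda_{\max}(H)\le K\lambda_{\min}(H)$ as in Lemma 1. Let $g$ and $\Lambda$ refer to the restricted problem, and put $\tau=1/(5K\Lambda)$. For $r=\|x-x^*\|\to0$ and $\|z-x\|\le\tau r$,

$$\|g(z)-g(x)\|\le\frac{\lambda_{\min}(H)\,r}{5\Lambda}+o(r),\qquad (x-x^*)^Tg(x)\ge\lambda_{\min}(H)\,r^2-o(r^2).$$

So Assumption B holds near $x^*$, and the proof of Theorem 2(a) applies. □

## 5. Necessity of the assumption

**Theorem 4.** *For every $n$-dimensional polytope $S\subset\mathbb R^n$, $n\ge2$, there is $c_S>0$ such that (1) holds for all convex, continuously differentiable $f$ on $\mathbb R^n$. In particular, $N(f,S)$ is finite for one such polytope if and only if it is finite for all of them, and this happens exactly when Assumption A holds on $\mathbb R^n$ for some $K$.*

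**Proof.** The upper bound follows from Theorem 3, since linear terms do not change $K(f)$, and translations and dilations do not change $\Lambda$. For the lower bound let $N=N(f,S)<\infty$. We magnify $f$ around a typical point and test the algorithm on the limit.

1\. *Starting points.* Normalize $D=1$, let $B(p_0,\rho_0)\subset S$ with $\rho_0>0$, and put $c=\rho_0/(4|R|)$. For each unit vector $e$ there is a point $p$ such that

$$B(p,c)\subset S,\qquad |e^T(v-z)|\ge c\ge c\|v-z\|\quad(v\in R,\ z\in B(p,c)). \tag{12}$$

Indeed, take $p=p_0+te$ with $|t|\le\rho_0/2$, and require $|e^T(v-p)|\ge2c$ for all $v\in R$. This excludes $|R|$ open intervals of total length $\rho_0$, which cannot cover the range of $t$.

We shall prove that $K(f)\le32N/c^3$. This is clear if $f$ is affine, so suppose that it is not.

2\. *Magnification.* The distributional Hessian of $f$ is a measure [5, Section 6.3]. Write it as $H(\cdot)\mu$, where $\mu=\Delta f$ and $H(\cdot)$ is positive semidefinite with trace one. By the Lebesgue–Besicovitch differentiation theorems [5, Sections 1.6, 1.7], $\mu$-almost every $x$ has two properties: the $\mu$-average of $\|H(\cdot)-H(x)\|$ over $B(x,r)$ tends to zero with $r$, and $\liminf_{r\to0}r^{-n}\mu(B(x,r))>0$.

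Fix such an $x$ and write $H=H(x)$. There are radii $r_j\to0$ with $\mu(B(x,2r_j))\le2^{n+1}\mu(B(x,r_j))$, for otherwise $\mu(B(x,r))=O(r^{n+1})$. Put

$$u_j(z)=\kappa_j\bigl(f(x+r_jz)-f(x)-r_jz^Tg(x)\bigr),$$

where $\kappa_j>0$ is chosen so that $\Delta u_j$ has mass one on $B(0,2)$. Convexity gives $0\le u_j\le z^T\nabla u_j$. Integrating by parts,

$$2\int_{B(0,2)}u_j\,dz\le\int_{B(0,2)}(4-\|z\|^2)\,d(\Delta u_j)\le4.$$

Convex functions bounded in $L^1$ are locally uniformly bounded and Lipschitz. So a subsequence converges locally uniformly on $\Omega=\{\|z\|<2\}$ to a convex function $u$. The Hessian measures converge weakly. By the choice of $x$ and $r_j$,

$$\nabla^2u=H\,\Delta u,\qquad \Delta u(B(0,1))\ge2^{-n-1}.$$

Use coordinates in an orthonormal eigenbasis $e_1,\dots,e_n$ of $H$, with eigenvalues $\gamma_1\le\dots\le\gamma_n$. If $H$ has rank one, then up to an affine term $u(z)=\varphi(z_n)$, where $\varphi$ is convex and not affine on $(-2,2)$.

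If $H$ has rank at least two, then for each $l$ there is $i\ne l$ with $\gamma_i>0$, and $\gamma_i\partial_l\Delta u=\partial_i(\partial_i\partial_lu)=0$. So $\Delta u$ is a positive constant. Up to an affine term and a positive factor, $u(z)=\frac12z^THz$.

3\. *Limits of runs.* Take $p$ as in (12) for $e=e_n$. Given $z^1\in\Omega$, choose $\theta>0$ so that $S'=z^1+\theta(S-p)$ lies in $\Omega$, and put $\rho=\theta c$. Then $B(z^1,\rho)\subset S'\subset B(z^1,\theta)$.

Let $\Psi$ be a positive multiple of $u$ plus an affine function, and form $\Psi_j$ from $u_j$ in the same way. A run of MFW for $\Psi_j$ on $S'$ is a rescaled run for $f$ plus a linear term on $x+r_jS'$. It therefore halves the error in $N$ steps. Start these runs at $z^1$ and pass to a subsequence. We obtain $z^1,\dots,z^{N+1}\in S'$ such that:

(i) $z^k$, $z^{k+1}$ and some vertex of $S'$ are collinear;

(ii) $z^{k+1}$ minimizes $\Psi$ on $[z^k,z^{k+1}]$;

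(iii) $\Psi(z^{N+1})\le\frac12\bigl(\Psi(z^1)+\min_{S'}\Psi\bigr)$.

By (i) and (12),

$$|z_n^{k+1}-z_n^k|\ge c\|z^{k+1}-z^k\|\qquad\text{whenever }z^k\in B(z^1,\rho). \tag{13}$$

4\. *Rank one is impossible.* The slopes of the supporting lines of $\varphi$ fill a nondegenerate interval, and only countably many of these lines touch the graph in more than one point. Subtracting one of the others, we may suppose that $\varphi\ge0$ vanishes at exactly one point $t_0$.

Take $z^1=t_0e_n$ and $\Psi(z)=\varphi(z_n)-\varepsilon z_1$, with $\varepsilon>0$. Then $\Psi(z^1)=0$ and $\min_{S'}\Psi\le-\varepsilon\rho$, so (iii) forces $\|z^{N+1}-z^1\|\ge\rho/2$.

On the other hand, (ii) gives $\Psi(z^k)\le0$, hence $\varphi(z^k_n)\le\varepsilon\theta$ for all $k$. So $|z_n^k-t_0|\le w(\varepsilon)$, where $w(\varepsilon)\to0$ as $\varepsilon\to0$. By (13), each step starting in $B(z^1,\rho)$ has length at most $2w(\varepsilon)/c$. This is a contradiction once $2Nw(\varepsilon)/c<\rho/2$.

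5\. *Rank at least two.* Take $z^1=0$ and $\Psi(z)=\frac12z^THz-\varepsilon z_1$, with $\varepsilon>\gamma_1\rho$. Then

$$-\varepsilon\theta\le\min_{S'}\Psi\le\Psi(\rho e_1)\le-\varepsilon\rho/2,$$

and (iii) forces $\|z^{N+1}\|\ge\rho/4$. Let $l$ be the first index with $\|z^l\|\ge\rho/4$. For $k<l$, (ii) and (13) give

$$\Psi(z^k)-\Psi(z^{k+1})\ge\tfrac12(z^{k+1}-z^k)^TH(z^{k+1}-z^k)\ge\tfrac12\gamma_nc^2\|z^{k+1}-z^k\|^2.$$

Summing and using the Cauchy–Schwarz inequality,

$$\frac{\rho^2}{16}\le N\sum_{k<l}\|z^{k+1}-z^k\|^2\le\frac{2N\varepsilon\theta}{\gamma_nc^2}.$$

Letting $\varepsilon$ decrease to $\gamma_1\rho$, we get $\gamma_n\le(32N/c^3)\gamma_1$.

Thus $H(x)$ has condition number at most $32N/c^3$ for $\mu$-almost every $x$. The Hessian of a mollification of $f$ is an integral of these matrices against a nonnegative measure, so it satisfies $\lambda_{\max}\le(32N/c^3)\lambda_{\min}$. Lemma 1 now gives $K(f)\le32N/c^3$, which is the lower bound with $c_S=c^3/32$. □

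## 6. Conclusion

The three hypotheses under which Guélat and Marcotte proved geometric convergence can be replaced by the single inequality (2), with no change to the algorithm. No weaker condition on the objective gives a rate that is uniform over linear terms and over translates and dilates of the polytope, although an individual problem may converge geometrically without it. We do not know the smallest exponent of $K(f)$ that is possible in (1).
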